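\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}

\title{A Direct Proof of the Sampler-Robust Reliability Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampler-robust optimization scores a decision by its largest simulated loss over
a family of perturbed generators. Zhang and Li (2026) proved that this score
certifies the true expected loss, uniformly over decisions, with an error that
does not involve the dimension of the generator family. Their proof selects a
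worst-case generator for each decision and compares the score with that
generator's sample average. We give a shorter proof that selects no generator.
The score is itself a Lipschitz function of the latent noise, so it concentrates
around its own mean, and this mean is at least the population worst case. The
argument consists of one Lipschitz estimate and one probability estimate. It
yields the original constants under four of the six original assumptions, and it
strengthens the conclusion. Its only probabilistic tool, Gaussian concentration,
is also proved here.
\end{abstract}

\section{Introduction}

A decision computed from the output of a generative model can fail because the
model is inaccurate, or because too few scenarios were drawn from it.
\emph{Sampler-Robust Optimization} (SRO), introduced by \citet{zhang2026},
responds to both risks by minimizing the largest sample-average loss over a
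neighborhood of the fitted generator. The main theorem of that paper is a
reliability certificate. With high probability, the true loss of every decision
is at most its robust score, plus a simulation error, minus a slack created by
robustification.

The feature that calls for an explanation is that maximizing over generators
adds no complexity term to the error. \citet{zhang2026} obtain this by fixing,
for each decision, a generator that maximizes the population loss. They assume
that one exists, observe that it is independent of the sample, concentrate its
sample average, and bound that average by the robust score. They then insert the
slack, take a union bound over a cover of the decision set, and transfer three
quantities separately from the cover to the whole set. Theirs is the only
earlier proof known to us. The subsequent work of \citet{zhang2026gdro} concerns
Sinkhorn ambiguity sets and guarantees of a different kind.

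Two classical ideas suggest a more direct route. In stochastic programming, the
optimal value of a sample-average problem is known to be biased in a fixed
direction \citep{norkin1998,mak1999}; a related dimension-free, one-sided
confidence bound for convex programs appears in
\citet[Proposition~1]{guigues2017}. In the theory of Gaussian processes, a
supremum is controlled by treating it as a single Lipschitz function
\citep{borell1975,tsirelson1976}. Neither idea is ours, and neither is the union
bound over a cover \citep[Chapter~5]{shapiro2009}, which we retain from the
original proof.

Our observation is that these ideas give the certificate at once if the robust
score is \emph{centered at its own mean}. The supremum over generators then never
has to be opened, and the true loss and the slack take no part in the
probabilistic argument.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the certificate of \citet[Theorem~A.1]{zhang2026} with unchanged
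constants. The selection of a worst-case generator disappears, together with the
independence and comparison steps that it requires.
\item The same proof gives a stronger statement. Coverage and attainment are not
needed, and the slack can be increased by the upward bias of the robust score.
\item The argument is self-contained. We include a short classical proof of the
Gaussian inequality, which the original argument invokes as known.
\end{itemize}

\section{Sampler-Robust Certificates by Centering}
\label{sec:formulation}

Let $\W\subseteq\R^d$ be the decision set, $\mathcal Y$ the outcome space, and
$f:\W\times\mathcal Y\to\R$ the loss. A generator $G_\theta$ maps latent noise
$z\sim\mathcal N(0,I_m)$ and a context $x$ to an outcome. We condition
throughout on $x$, the fitted parameter $\hat\theta$ and the true parameter
$\theta^\star$, and we omit $x$ from the notation.

\subsection{Robust objectives}

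Collect $N$ independent latent draws into the standard Gaussian vector
$Z=(z_1,\dots,z_N)\in\R^{Nm}$. The empirical and population losses under
$G_\theta$ are
\[
\hat J_\theta(\omega,Z):=\frac1N\sum_{i=1}^N f\bigl(\omega,G_\theta(z_i)\bigr),
\qquad
J_\theta(\omega):=\E\,\hat J_\theta(\omega,Z).
\]
With $\Theta_\rho:=\{\theta\in\Theta:\|\theta-\hat\theta\|\le\rho\}$, the robust
score and the population worst case are
\[
\hat U_N(\omega,Z):=\sup_{\theta\in\Theta_\rho}\hat J_\theta(\omega,Z),
\qquad
U(\omega):=\sup_{\theta\in\Theta_\rho}J_\theta(\omega).
\]
The true loss is the real-valued function $J^\star:=J_{\theta^\star}$. The
pointwise and uniform slacks are
\[
\mu(\omega):=U(\omega)-J^\star(\omega),
\qquad
\bar\mu:=\inf_{\omega\in\W}\mu(\omega).
\]

\subsection{The mean robust score}

We compare the robust score with its mean,
\[
V_N(\omega):=\E\,\hat U_N(\omega,Z).
\]

\paragraph{Probabilistic guarantee.}
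The certificate becomes a chain of three inequalities.
Appendix~\ref{app:proof} gives the precise hypotheses and the proof.

\begin{theorem}[Informal]
\label{thm:informal}
For Lipschitz losses and generators, with high probability every $\omega\in\W$
satisfies
\[
J^\star(\omega)+\bar\mu\;\le\;U(\omega)\;\le\;V_N(\omega)
\;\le\;\hat U_N(\omega,Z)+\varepsilon_N,
\]
where $\varepsilon_N$ is the simulation error of \citet{zhang2026}.
\end{theorem}

\paragraph{Three links of the chain.}
Only the last inequality is random.
\begin{enumerate}
\item \emph{Slack.} The first restates the definition of $\bar\mu$.
\item \emph{Bias.} The second says that a supremum of means is at most the mean
of the supremum.
\item \emph{Fluctuation.} The third says that a Lipschitz function of $Z$ stays
near its mean. Taking a supremum preserves a common Lipschitz constant, so the
number of generators plays no role.
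\end{enumerate}

\paragraph{Comparison with the original proof.}
Both proofs use Gaussian concentration and a union bound. The original needs
eight numbered estimates to move between the selected generator, the robust
score, the true loss and the slack. Here a single centered function,
$V_N-\hat U_N$, is concentrated and transferred, in the two estimates
\eqref{eq:lip} and \eqref{eq:tail}. No further tool is brought in to replace the
deleted steps. The attainment assumption could also be removed from the original
proof, by adding a limiting argument with near-maximizers. That route would
still discard the bias $V_N-U$, which ours keeps.

\section{Conclusion}

The SRO certificate follows from two properties of the robust score: it is
Lipschitz, and it is biased upward. Centering the score at its mean separates
these properties and removes the need for a worst-case generator. It also
explains why the generator dimension is absent from the error. For fixed
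Lipschitz constants, a rich generator family can create a large bias, but that
bias only makes the certificate safer.

\appendix

\section{Formal Certificate and Proof}
\label{app:proof}

\subsection{Assumptions and setup}

We keep the notation of Section~\ref{sec:formulation} and write $|\cdot|$ for
the Euclidean norm. The assumptions are numbered as in \citet{zhang2026}, and
$L_\omega,L_y,L_z$ are positive constants.
\begin{itemize}
\item[(A1)] \textbf{Finite covers.} For each $\varepsilon>0$, there are
$N_\W(\varepsilon)$ points of $\W$ such that every decision lies within distance
$\varepsilon$ of one of them.
\item[(A2)] \textbf{Regularity in the decision.}
$|f(\omega,y)-f(\omega',y)|\le L_\omega\|\omega-\omega'\|$ for all
$\omega,\omega',y$.
\item[(A3)] \textbf{Regularity in the outcome.}
$|f(\omega,y)-f(\omega,y')|\le L_y\|y-y'\|$ for all $\omega,y,y'$.
\item[(A4)] \textbf{Regularity in the noise.}
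$\|G_\theta(z)-G_\theta(z')\|\le L_z|z-z'|$ for all $z,z'$ and
$\theta\in\Theta_\rho$.
\end{itemize}
The original theorem has two more hypotheses, which we do not impose. Coverage
(A0) asks that some generator in $\Theta_\rho$ have the true output law.
Attainment (A5) asks that the supremum defining $U(\omega)$ be a maximum.

We use the Gaussian concentration inequality in the following form
\citep[Theorem~5.6]{boucheron2013}. It is proved in
Appendix~\ref{app:gaussian}.

\begin{lemma}[Gaussian concentration]
\label{lem:gaussian}
Let $Z\sim\mathcal N(0,I_n)$, let $\sigma>0$, and let $F:\R^n\to\R$ be
$\sigma$-Lipschitz with $\E F(Z)=0$. Then
$\Prob(F(Z)>t)\le e^{-t^2/(2\sigma^2)}$ for every $t>0$.
\end{lemma}

\subsection{Formal theorem}

\begin{theorem}[Uniform certificate]
\label{thm:main}
Assume (A1)--(A4). Fix $\varepsilon>0$ and $\delta\in(0,1)$, and put
\[
\varepsilon_N:=
L_yL_z\sqrt{\frac{2\bigl(\log N_\W(\varepsilon)+\log(1/\delta)\bigr)}{N}}
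+2L_\omega\varepsilon .
\]
With probability at least $1-\delta$, every $\omega\in\W$ satisfies, in the
extended reals,
\begin{equation}
J^\star(\omega)+\bar\mu\;\le\;U(\omega)\;\le\;V_N(\omega)
\;\le\;\hat U_N(\omega,Z)+\varepsilon_N .
\label{eq:chain}
\end{equation}
\end{theorem}

If (A0) and (A5) also hold, then $J^\star\le U<\infty$, so
$0\le\bar\mu<\infty$. Subtracting $\bar\mu$ from the two ends of
\eqref{eq:chain} gives
\[
J^\star(\omega)\le\hat U_N(\omega,Z)+\varepsilon_N-\bar\mu
\qquad\text{for all }\omega\in\W,
\]
which is exactly Theorem~A.1 of \citet{zhang2026}.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\sigma:=L_yL_z/\sqrt N$. By (A2)--(A4) and the Cauchy--Schwarz inequality
$\sum_i|z_i-z_i'|\le\sqrt N\,|Z-Z'|$, each function $H=\hat J_\theta$ with
$\theta\in\Theta_\rho$ satisfies
\begin{equation}
H(\omega,Z)\le H(\omega',Z')+L_\omega\|\omega-\omega'\|+\sigma|Z-Z'|
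\qquad\text{for all }\omega,\omega',Z,Z'.
\label{eq:lip}
\end{equation}
Taking the supremum over $\theta$ gives \eqref{eq:lip} for $H=\hat U_N$. Hence
$\hat U_N$ is either identically $+\infty$, or finite and Lipschitz, and in the
latter case it is integrable in $Z$.

The first inequality in \eqref{eq:chain} holds by the definition of $\bar\mu$.
The second holds because $J_\theta=\E\hat J_\theta\le\E\hat U_N$ for each
$\theta\in\Theta_\rho$. The third is trivial if $\hat U_N\equiv+\infty$.
Otherwise $D:=V_N-\hat U_N$ has mean zero for each $\omega$, and by
\eqref{eq:lip} it is $\sigma$-Lipschitz in $Z$ and $2L_\omega$-Lipschitz in
$\omega$. Take an $\varepsilon$-cover $\omega_1,\dots,\omega_M$ with
$M=N_\W(\varepsilon)$, and set $t:=\sigma\sqrt{2\log(M/\delta)}$. By
Lemma~\ref{lem:gaussian},
\begin{equation}
\Prob\Bigl(\sup_{\omega\in\W}D(\omega,Z)>t+2L_\omega\varepsilon\Bigr)
\le\sum_{j=1}^M\Prob\bigl(D(\omega_j,Z)>t\bigr)
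\le Me^{-t^2/(2\sigma^2)}=\delta .
\label{eq:tail}
\end{equation}
The event on the left is open in $Z$, hence measurable. Since
$t+2L_\omega\varepsilon=\varepsilon_N$, the proof is complete. \qed

\section{Additional Details}

\subsection{Proof of Lemma~\ref{lem:gaussian}}
\label{app:gaussian}

The argument is classical. It is the Brownian proof going back to
\citet{tsirelson1976}, with the heat equation in place of stochastic calculus.
See \citet{ledoux1996} for the semigroup method, and \citet{houdre2024} for
another elementary proof.

Fix $\lambda>0$. For $s\in[0,1]$ and $v\in\R^n$, define
\[
u_s(v):=\E F\bigl(v+\sqrt{1-s}\,Z\bigr),
\qquad
\varphi(s):=\E\,e^{\lambda u_s(\sqrt s\,Z)} .
\]
The function $u_s(v)$ is jointly continuous and $\sigma$-Lipschitz in $v$, and
$|u_s(v)|\le|F(0)|+\sigma\sqrt n+\sigma|v|$. By dominated convergence, $\varphi$
is continuous on $[0,1]$. Its end values are $\varphi(0)=1$ and
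$\varphi(1)=\E e^{\lambda F(Z)}$.

For $0<s<1$, let $p_s$ be the density of $\mathcal N(0,sI_n)$, which satisfies
$\partial_sp_s=\frac12\Delta p_s$. Then $u_s=F*p_{1-s}$ is smooth, with
$\partial_su_s=-\frac12\Delta u_s$ and $|\nabla u_s|\le\sigma$. Its second
derivatives in $v$ are bounded, locally uniformly in $s$, because
$\nabla u_s(v)=(1-s)^{-1/2}\,\E[ZF(v+\sqrt{1-s}\,Z)]$ is Lipschitz in $v$. These
bounds and the Gaussian decay of $p_s$ and its derivatives allow us to
differentiate $\varphi(s)=\int e^{\lambda u_s}p_s\,dv$ under the integral and to
integrate by parts twice:
\[
\varphi'(s)
=\frac12\int\bigl(\Delta e^{\lambda u_s}-\lambda e^{\lambda u_s}\Delta u_s\bigr)
p_s\,dv
=\frac{\lambda^2}{2}\int|\nabla u_s|^2e^{\lambda u_s}p_s\,dv
\le\frac{\lambda^2\sigma^2}{2}\,\varphi(s).
\]
Therefore $\E e^{\lambda F(Z)}\le e^{\lambda^2\sigma^2/2}$. Markov's inequality
with $\lambda=t/\sigma^2$ gives the lemma. \qed

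\subsection{The bias of the robust score}

The following consequences are not needed for the certificate. Suppose that
$\hat U_N$ is finite, and let $b_N:=V_N-U\ge0$ be its bias.

\paragraph{A larger slack.}
The last inequality in \eqref{eq:chain} can be rewritten as
\[
J^\star(\omega)\le\hat U_N(\omega,Z)+\varepsilon_N-\mu(\omega)-b_N(\omega).
\]
Thus $\bar\mu$ may be replaced by $\mu(\omega)+b_N(\omega)\ge\bar\mu$.

\paragraph{A two-sided bound.}
Estimate \eqref{eq:tail} applies equally to $-D$. With probability at least
$1-2\delta$, therefore,
\[
\sup_{\omega\in\W}
\bigl|\hat U_N(\omega,Z)-J^\star(\omega)-\mu(\omega)-b_N(\omega)\bigr|
\le\varepsilon_N .
\]
So $\mu+b_N$ is, to within $\varepsilon_N$, the actual amount by which the
robust score exceeds the true loss.

\paragraph{An example.}
Take a single decision, $f(\omega,y)=y$ and $G_\theta(z)=\theta^\top z$, with
$\Theta_\rho$ the Euclidean ball of radius $\rho$ around
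$\hat\theta=\theta^\star=0$ in $\R^m$. Here $U=J^\star=0$, so the original slack
vanishes. However, $\hat U_N=\rho\,|N^{-1}\sum_iz_i|$, and
$|z|\ge\|z\|_1/\sqrt m$ gives
\[
b_N=\frac{\rho}{\sqrt N}\,\E|z_1|\ge\rho\sqrt{\frac{2m}{\pi N}} .
\]
Since $L_yL_z=\rho$, the error $\varepsilon_N$ does not depend on $m$, while the
bias grows without bound as $m$ increases.

\end{document}
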